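# A Square-Root Law for Tensor Ensemble Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor ensemble classifier compresses every mode of a tensor to $P$ coordinates, trains a classifier on the result, and votes over many random compressions. We determine how small $P$ can be. For data of intrinsic dimension $D$, one compression needs $P>D$ to preserve the Bayes risk, and a vote among consistent classifiers does not lower this threshold. We prove that the compressions taken together preserve all information exactly when $P(P+1)/2>D$. This is a sharp Cramér–Wold theorem for tensors. It follows from a new bound on the Hausdorff dimension of measures whose Fourier transform vanishes on low-rank tensors. Under the same condition, a majority vote of support tensor machines with shared coefficients is Bayes consistent, although each projection may destroy information. We also construct a majority vote of separately trained members that attains the minimax rate with $P=(2+o(1))\sqrt D$, with constants independent of the size of the tensor.

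## 1 Introduction

Images and spatio-temporal records often arrive as tensors that are too large for direct use in a kernel classifier. A modewise random projection shortens each mode separately and keeps the multiway structure. Li, Karim and Maiti (2021) train a support tensor machine on each of several such projections and combine the machines by a vote. They call the result a Tensor Ensemble Classifier (TEC).

Their consistency analysis assumes that every projection leaves the Bayes risk unchanged. They leave open how to choose the projected dimensions, and in practice they keep about 70% of each mode. Their assumption sets aside the main reason for using an ensemble. Can many projections restore information that each one has lost, and how small can the projections then be?

For vectors, the Cramér–Wold theorem shows that one-dimensional projections already determine a distribution. Modewise projections behave differently, because they only test the data against tensors of low multilinear rank. For example, the uniform laws on the two components of the orthogonal group $O(P+1)$ have identical $P\times P$ projections. This group has dimension $P(P+1)/2$. We prove that there is no example of smaller dimension, smooth or fractal.

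**Our contribution.** There are three main results.

1. A tensor law carried by a set of Hausdorff dimension below $P(P+1)/2$ is determined, among all laws, by its modewise projections of side $P$ (Theorem 1). The bound is sharp for every $P$ and every tensor order. We also find the order of the threshold for tests against tensors of bounded CP rank (Theorem 2).

2. The same number is the exact threshold for risk consistency of ensembles (Theorem 3). It is also the exact threshold for learning by any method when each observation is projected once and then discarded (Theorem 4). For $D=1000$, an ensemble needs $P=45$, whereas a single projection needs $P=1001$.

3. Projections of side $O(\sqrt D)$ suffice for a majority vote of separately trained members to attain the minimax rate of the uncompressed problem (Theorem 5).

**Outline.** Section 2 discusses earlier work. Section 3 defines the model, and Section 4 gives two training procedures. Section 5 states the results, and Section 6 concludes. The proofs are in the appendix.

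## 2 Related Work

Cannings and Samworth (2017) bound the excess risk of a random projection ensemble by that of its members. Their comparison with the Bayes risk assumes that some projection is sufficient for the label. Reeve and Kabán (2021) obtain rates for compressive ensembles from a measure of the loss caused by one projection. Iwen et al. (2021) prove Johnson–Lindenstrauss bounds for modewise maps. These analyses need individual projections to be informative. Ours concerns the range in which they need not be.

For one projection, the sharp result is due to Barański, Gutman and Śpiewak (2020). A generic linear map into $\mathbb R^k$ is almost surely injective on data carried by a set of $k$-dimensional Hausdorff measure zero. Their argument is our Lemma 1.

The known criteria for restricted directions require that no nonzero homogeneous polynomial vanish on those directions. See Cuesta-Albertos, Fraiman and Ransford (2007) for distributions and Lin and Pinkus (1993) for ridge functions. Low-rank directions fail this criterion. Ournycheva and Rubin (2004) study the associated Radon transform on matrices. Roginskaya and Wojciechowski (2006) and Ayoush and Wojciechowski (2020) bound the dimension of measures whose spectrum or wave front set avoids an open cone. We assume vanishing only on a variety of Lebesgue measure zero.

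The closest earlier square-root phenomenon is due to Amsel et al. (2025). They learn a matrix from a finite family $\mathcal F$ with $\widetilde O(\sqrt{\log|\mathcal F|})$ adaptive products with the matrix and its transpose. Their dichotomy is that a query on one side either removes many candidates or can be reproduced from the other side. We use this idea in Lemma 2, and the induction in Theorem 2 is related to it. Algorithm 2 combines a Tucker sketch of the type in Sun et al. (2020) with the random features of Rahimi and Recht (2007).

## 3 Methodology

### 3.1 Notation

Let $\mathbb T=\mathbb R^{I_1\times\cdots\times I_d}$, with $d\ge2$ and the Frobenius norm. The CP rank of a tensor is the least number of outer products of vectors that sum to it. A mode-$j$ fibre is a vector obtained by fixing all indices except the $j$th. A matrix is *Gaussian* if its entries are independent $N(0,1)$ variables.

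We write $\mathcal H^t$ for $t$-dimensional Hausdorff measure. For a finite signed Borel measure $\sigma$, we write $\sigma^+$ for its positive part, $|\sigma|$ for its variation, and $L_\#\sigma$ for its image under a map $L$. Its Fourier transform is $\hat\sigma(\Omega)=\int e^{i\langle\Omega,X\rangle}d\sigma(X)$.

### 3.2 Ensembles of Projected Classifiers

A modewise projection $\mathscr A=(A_1,\dots,A_d)$, with $A_j\in\mathbb R^{P_j\times I_j}$, acts by
$$\mathscr A\circ X=X\times_1A_1\cdots\times_dA_d ,$$
where $\times_jA_j$ applies $A_j$ to every mode-$j$ fibre. It is Gaussian if the $A_j$ are independent Gaussian matrices. Put
$$P=\min_jP_j\ge1,\qquad \kappa(P)=\frac{P(P+1)}2 .$$

A *member* is a bounded Borel function of one projected tensor. An *ensemble score* is a finite sum of members. We use kernels on the projected tensor itself, since the factor kernel of Li, Karim and Maiti depends on a choice of CP decomposition.

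Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb T\times\{-1,1\}$. Let $\mu$ be the law of $X$, and let $\eta(x)=\mathbb E[Y\mid X=x]$. For a score $F$, define
$$\mathcal R(F)=\mathbb E\,(1-YF(X))_+^2,\qquad \operatorname{Err}(F)=\Pr(\operatorname{sign}F(X)\ne Y).$$
Their minima over all measurable scores are $\mathcal R^*$ and $\operatorname{Err}^*$, and $\eta$ attains both. By Bartlett, Jordan and McAuliffe (2006),
$$\operatorname{Err}(F)-\operatorname{Err}^*\le(\mathcal R(F)-\mathcal R^*)^{1/2}.\tag{1}$$

Both procedures below produce members $g_1,\dots,g_b$ with values in $[-1,1]$. With independent offsets $V_m$ uniform on $[-1,1]$, the prediction is the sign of the unweighted vote
$$\tau(x)=\frac1b\sum_{m=1}^b\operatorname{sign}\big(g_m(x)-V_m\big).\tag{2}$$
Given $g_m$, the $m$th vote has mean $g_m(x)$.

## 4 Model Estimation

**Algorithm 1 (shared coefficients).**

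1. Draw independent Gaussian projections $\mathscr A_1,\dots,\mathscr A_b$. Set $k_m(x,x')=\exp(-\|\mathscr A_m\circ(x-x')\|^2/2)$ and $K_b=b^{-1}\sum_mk_m$.
2. In the reproducing kernel Hilbert space of $K_b$, find the minimizer $f_n$ of
$$\lambda\|f\|^2+\frac1n\sum_i(1-Y_if(X_i))_+^2 .$$
3. Put $\beta_i=(1-Y_if_n(X_i))_+/n$ and $g_m=\sum_i\beta_iY_ik_m(X_i,\cdot)$. Use the vote (2).

The first-order condition gives $b^{-1}\sum_mg_m=\lambda f_n$. Comparison with $f=0$ and the Cauchy–Schwarz inequality give $\sum_i\beta_i\le1$. Hence $|g_m|\le1$.

**Algorithm 2 (separate training).** Fix an integer $p$ and a bandwidth $h\le1$.

1. Draw independent Gaussian matrices $A_j\in\mathbb R^{p\times I_j}$ and $B_j\in\mathbb R^{p\times p^{d-1}}$. Let $S_0X=X\times_1A_1\cdots\times_dA_d$. For $j\ge1$, form $S_jX$ by applying all $A_i$ with $i\ne j$, unfolding to a $p^{d-1}\times I_j$ matrix, and multiplying on the left by $B_j$.
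2. Let $S=(S_0,\dots,S_d)$. Draw an independent Gaussian matrix $\Gamma$ with $p^2$ rows, and put $T=\Gamma S$.
3. For each $m$, draw an independent standard Gaussian vector $\omega_m\in\mathbb R^{p^2}$. Set
$$g_m(x)=\frac1n\sum_iY_i\cos\big(\langle\omega_m,T(x-X_i)\rangle/h\big).$$
Use the vote (2).

Each member of Algorithm 2 needs only one Gaussian projection of side $2p$. To see this, split the standard Gaussian vector $\Gamma^\top\omega_m/\|\omega_m\|$ into blocks $(\Omega_m,U_{m,1},\dots,U_{m,d})$, with $U_{m,j}\in\mathbb R^{p\times I_j}$. Let the $j$th matrix of $\mathscr A_m$ be $A_j$ stacked on $U_{m,j}$. Then $\langle\Omega_m,S_0X\rangle$ and each $\langle U_{m,j},S_jX\rangle$ are linear functions of a block of $\mathscr A_m\circ X$. Hence $\langle\omega_m,TX\rangle$ is a function of $\mathscr A_m\circ X$. The members share half of their rows, but exchange nothing about the data.

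### 4.1 Choice of Parameters

For data of dimension $D$, Algorithm 1 should use the least $P$ with $\kappa(P)>D$. If the data have CP rank at most $r$, then $P=r$ also suffices. Unequal values of $P_j$ bring no worst-case benefit, since only their minimum enters. Algorithm 2 needs $p>\sqrt D$. None of these choices depends on $n$ or on the $I_j$.

## 5 Statistical Properties of the Ensemble

Each result says which of the following assumptions it uses.

- **AS.1** The law $\mu$ is carried by a Borel set of $\mathcal H^{\kappa(P)}$ measure zero. Hausdorff dimension below $\kappa(P)$ is enough.
- **AS.2** The law $\mu$ is carried by tensors of CP rank at most $P$.
- **AS.3** The law $\mu$ is carried by a compact subset $E$ of the unit ball. For $0<r\le\rho$, the intersection of $E$ with any ball of radius $\rho$ contains an $r$-net of at most $C_0(\rho/r)^D$ points. Here $D>0$.
- **AS.4** For some $s\in(0,1]$ and all $x,x'\in E$, we have $|\eta(x)-\eta(x')|\le C_0\|x-x'\|^s$.

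In negative statements about projections, we assume that $I_j>P_j$ for all $j$, and we number the modes so that $P_1=P$.

One example gives the sharpness of the threshold. Place $O\in O(P+1)$ in the corner of an $I_1\times I_2$ matrix, and form $O\otimes e_1\otimes\cdots\otimes e_1$. These tensors have CP rank $P+1$ and form a compact manifold of dimension $\kappa(P)$. Let $\mu_1$ and $\mu_{-1}$ be the Haar probability laws on the components $\det O=1$ and $\det O=-1$.

A projection depends on $O$ only through $A'O$, where $A'$ consists of the first $P+1$ columns of $A_1$. Let $H$ be the reflection along a vector in $\ker A'$. Then $O\mapsto HO$ exchanges $\mu_1$ and $\mu_{-1}$ and preserves $A'O$. Therefore
$$\mathscr A_\#\mu_1=\mathscr A_\#\mu_{-1}\quad\text{for every }\mathscr A.\tag{3}$$

### 5.1 What the Projections Determine

**Theorem 1 (Cramér–Wold theorem for tensors).** *Let $\sigma$ be a finite signed measure on $\mathbb T$ with $\mathscr A_\#\sigma=0$ for almost every $\mathscr A$. Then $\sigma=0$ if either of the following holds:*

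*(a) $\sigma^+$ is carried by a set of $\mathcal H^{\kappa(P)}$ measure zero;*

*(b) $\sigma$ is carried by tensors of CP rank at most $P$.*

*In particular, a law satisfying AS.1 is determined by its projections among all probability laws.*

By (3), neither $\kappa(P)$ in (a) nor $P$ in (b) can be increased. Part (a) rests on the next theorem. Define
$$\kappa_d(R)=\sum_{t=1}^R\big\lfloor t^{1/(d-1)}\big\rfloor ,$$
so that $\kappa_2=\kappa$.

**Theorem 2.** *Let $\sigma$ be a finite signed measure on $\mathbb T$ whose Fourier transform vanishes on all tensors of CP rank at most $R$. Then $|\sigma|(E)=0$ for every Borel set $E$ with $\mathcal H^{\kappa_d(R)}(E)=0$.*

*For matrices with $I_1,I_2>R\ge1$, the exponent $R(R+1)/2$ is optimal. For every fixed $d$ and sufficiently long modes, its order $R^{d/(d-1)}$ is optimal.*

For matrices, the triangular number arises as follows. Conditioning on one row uses up one unit of rank. By induction, the row must then lie in a set of $\mathcal H^R$ measure zero, because only such a set of rows can have large slices. A projection from the other side recovers rows in such a set. The induction adds up $R+(R-1)+\dots+1$.

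Theorem 2 also applies to linear support tensor machines. By duality, sums of functions of $\langle W,X\rangle$, with $W$ of CP rank at most $R$, are dense in $L^2(\mu)$ whenever $\mu$ has dimension below $\kappa_d(R)$. For fixed $d$, the rank needed in dimension $D$ therefore has exact order $D^{1-1/d}$.

### 5.2 The Cost of Individually Consistent Members

If $\mu$ is carried by a set of $\mathcal H^P$ measure zero, one Gaussian projection is almost surely injective on a set of full measure. This follows by applying Lemma 1 to the fibres, one mode at a time. The usual voting scheme cannot improve this threshold.

**Proposition 1.** *There is a law with $\operatorname{Err}^*=0$, carried by a compact $P$-dimensional manifold of rank-one tensors, with the following property. Take identically distributed classifiers, each using a Gaussian projection and each consistent for its own projected problem. For every number of members and every fixed voting threshold, the expected error of their vote stays bounded away from zero as $n\to\infty$.*

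### 5.3 Convergence of the Risk

**Theorem 3.** *Run Algorithm 1 with $\lambda\to0$ and $\lambda^2\min(n,b)\to\infty$.*

*(a) Under AS.1 or AS.2,*
$$\mathbb E\,\mathcal R(\tau/\lambda)\to\mathcal R^*,\qquad \mathbb E\operatorname{Err}(\tau)\to\operatorname{Err}^* .$$

*(b) Let $\Pr(Y=1)=2/3$, and let $X$ have law $\mu_Y$ given $Y$. Then $\mathcal R^*=\operatorname{Err}^*=0$. Every ensemble score, with any projections and any number of members, has $\mathcal R(F)\ge8/9$. For Algorithm 1, $\mathbb E\operatorname{Err}(\tau)\to1/3$.*

Consider all laws carried by a set of CP rank at most $r$ and Hausdorff dimension at most $D$. Theorem 3 shows that an ensemble can be risk consistent on this class if and only if
$$P\ge r\quad\text{or}\quad P(P+1)/2>D .$$

The next result has no restriction on the form of the classifier or on the training method.

**Theorem 4.** *Suppose that the learner observes only $(\mathscr A_i,\mathscr A_i\circ X_i,Y_i)$, $i\le n$, with independent Gaussian projections $\mathscr A_i$. There is a rule with $\mathbb E\operatorname{Err}\to\operatorname{Err}^*$ for every law satisfying AS.1. There are also two laws of dimension $\kappa(P)$ with $\operatorname{Err}^*=0$ such that, for every $n$, every rule has expected error at least $1/2$ on one of them.*

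### 5.4 Rate of Convergence

For $p>\sqrt D$, define the positive number
$$\alpha^*=\sup_{D/p<u<p}\frac{p-u}{3(d+1)}\Big(1-\frac D{up}\Big)^{d+1}.$$

**Theorem 5.** *Assume AS.3 and AS.4. Let $p>\sqrt D$, and let $0<\alpha\le s$ satisfy $\alpha<\alpha^*$. Algorithm 2, whose projections have side $2p$, satisfies*
$$\mathbb E\operatorname{Err}(\tau)-\operatorname{Err}^*\le C\Big(h^\alpha+\frac1{\sqrt{nh^D}}+\frac1{\sqrt b\,h^D}\Big).$$
*The constant depends only on $d,p,D,C_0,s,\alpha$. With $h=n^{-1/(2\alpha+D)}$ and $b\ge n^2$, the bound is $O(n^{-\alpha/(2\alpha+D)})$.*

When $\alpha^*>1$, we may take $\alpha=s$. For integer $D$, the resulting rate $n^{-s/(2s+D)}$ is the minimax rate for uncompressed data in a $D$-dimensional cube (Audibert and Tsybakov, 2007, with margin parameter zero).

The choice $u=p/2$ shows that $\alpha^*>1$ whenever
$$p>\max\{2\sqrt{(d+1)D},\ 12(d+1)\}.$$
The choice $u=\sqrt D$ shows that $p=(1+o(1))\sqrt D$ suffices for fixed $d$ as $D\to\infty$.

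## 6 Conclusion

An ensemble reduces the required side of a modewise projection from $D$ to about $\sqrt{2D}$, and this reduction is exact. Obtaining it requires members that are not individually consistent. With side about $2\sqrt D$, the members can be trained separately and the minimax rate is retained.

Several questions remain. Theorem 3 gives no rate, and we do not know whether Theorem 5 holds down to $\sqrt{2D}$. Theorem 3(b) bounds the squared hinge risk of every ensemble, but the misclassification error only of Algorithm 1. The unrestricted lower bound on that error is the one in Theorem 4. Finally, our results concern the size of each projection. We make no claim that $n^2$ members are needed, or that the total running time is reduced.

## A Appendix

### A.1 Useful Lemmas

Let a Gaussian matrix $A$ with $k$ rows act on one mode of a unit tensor $z$. Let $s_i$ be the singular values of the corresponding unfolding, so that $\sum s_i^2=1$. For $v>0$,
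$$\Pr(\|Az\|\le v)\le e^{1/2}\,\mathbb Ee^{-\|Az\|^2/(2v^2)}=e^{1/2}\prod_i(1+s_i^2/v^2)^{-k/2}\le2v^k.\tag{4}$$
Also, $\|Az\|^2$ is a convex combination of $\chi_k^2$ variables. Together with (4), this gives, for every $z\ne0$,
$$\mathbb E\|Az\|^t\le C_{k,t}\|z\|^t\qquad(t>-k).\tag{5}$$
By conditioning, compositions of independent maps of this kind also satisfy (5). The constants do not depend on the size of $z$.

We use one consequence of Eilenberg's inequality (Federer, 1969, 2.10.25). If $\pi$ is a linear map between Euclidean spaces and $\mathcal H^{t+k}(E)=0$, then
$$\mathcal H^t(E\cap\pi^{-1}y)=0\quad\text{for }\mathcal H^k\text{-almost every }y.\tag{6}$$

**Lemma 1 (after Barański, Gutman and Śpiewak).** *Let $N\subset\mathbb R^I$ be a countable union of compact sets with $\mathcal H^k(N)=0$. Let $\nu$ be any finite measure on $\mathbb R^I$. For almost every $k\times I$ matrix $A$, the following holds for $\nu$-almost every $x$: if $y\in N$ and $Ay=Ax$, then $y=x$.*

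*Proof.* Fix $x$ and an integer $t\ge1$. Cover $\{y\in N:\|y-x\|\ge1/t\}$ by balls $B(y_i,r_i)$ centred in that set, with $\sum r_i^k\le\epsilon$. Suppose that $\|A\|_{\rm op}\le t$ and that $Ay=Ax$ for some $y$ in the $i$th ball. Then $\|A(y_i-x)\|\le t^2r_i\|y_i-x\|$. By (4), the Gaussian probability that this happens for some $i$ is at most $2t^{2k}\epsilon$.

Let $\epsilon\to0$ and take the union over $t$. The exceptional pairs $(A,x)$ form a countable union of compact sets, so Fubini's theorem applies. ∎

### A.2 Proof of Theorem 2

We use induction on $R$. The case $R=0$ is trivial, since a set of $\mathcal H^0$ measure zero is empty. Let $R\ge1$, and put
$$k=\lfloor R^{1/(d-1)}\rfloor,\qquad t=\kappa_d(R-1).$$
By inner regularity, it suffices to treat a compact set $E$ with $\mathcal H^{t+k}(E)=0$.

A *fibre map* is a map $\pi:\mathbb T\to\mathbb R^{I_j}$ that contracts all modes except $j$ against fixed vectors. Its adjoint $\pi^*$ takes values of CP rank at most one.

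**Step 1: fibres lie in small sets.** Fix a fibre map $\pi$. Write $\sigma=\psi|\sigma|$, with $\psi=\pm1$. Disintegrate
$$|\sigma|=\int\lambda_y\,d\nu(y),\qquad\nu=\pi_\#|\sigma|,$$
where $\lambda_y$ is a probability measure on $\pi^{-1}y$. Put $\sigma_y=\psi\lambda_y$, so that $|\sigma_y|=\lambda_y$.

If $\Omega$ has CP rank at most $R-1$, then for every $v\in\mathbb R^{I_j}$,
$$0=\hat\sigma(\Omega+\pi^*v)=\int e^{i\langle v,y\rangle}\hat\sigma_y(\Omega)\,d\nu(y).$$
Thus $\hat\sigma_y(\Omega)=0$ for $\nu$-almost every $y$. Use a countable dense set of such $\Omega$ and the continuity of $\hat\sigma_y$. It follows that almost every $\sigma_y$ satisfies the hypothesis of the theorem with $R-1$.

By (6), there is a Borel set $N$ with $\mathcal H^k(N)=0$ such that $\mathcal H^t(E\cap\pi^{-1}y)=0$ for $y\notin N$. The induction hypothesis gives $\lambda_y(E)=0$ for $\nu$-almost every such $y$. Therefore
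$$\pi(X)\in N\quad\text{for }|\sigma|\text{-almost every }X\in E.\tag{7}$$
By inner regularity, we may take $N$ to be a countable union of compact sets.

**Step 2: one projection isolates the points of $E$.** We choose matrices $A_1,\dots,A_d$ with $k$ rows, in order. Write $L_jX=X\times_1A_1\cdots\times_jA_j$, and let $L_0$ be the identity.

Suppose that $L_{j-1}$ has been chosen. The mode-$j$ fibres of $L_{j-1}X$ are given by finitely many fibre maps of $X$. Let $N_j$ be the union of their sets in (7). Let $\nu_j$ be the sum of the images of the whole measure $|\sigma|$ under these maps. Choose $A_j$ by Lemma 1, applied to $N_j$ and $\nu_j$.

Let $E'$ be the set of $X'\in E$ such that, for every $j$, all mode-$j$ fibres of $L_{j-1}X'$ lie in $N_j$. By (7), $|\sigma|(E\setminus E')=0$. By the choice of the matrices, for $|\sigma|$-almost every $X\in\mathbb T$, every $X'\in E'$ and every $j$,
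$$L_jX=L_jX'\ \Longrightarrow\ L_{j-1}X=L_{j-1}X'.$$
For these $X$ and $X'$, the equality $L_dX=L_dX'$ therefore implies $X=X'$.

**Step 3: that projection annihilates $\sigma$.** Every $k\times\cdots\times k$ tensor has CP rank at most $k^{d-1}\le R$. The map $L_d^*$ does not increase CP rank. Hence $(L_d)_\#\sigma$ has zero Fourier transform and is zero.

For a compact set $F\subset E'$, Step 2 shows that $L_d^{-1}(L_dF)$ and $F$ differ by a $|\sigma|$-null set. Thus
$$\sigma(F)=\big((L_d)_\#\sigma\big)(L_dF)=0.$$
This holds for every such $F$, so $|\sigma|(E')=0$. The induction is complete.

**Optimality.** For $d=2$, take $\sigma=\mu_1-\mu_{-1}$ with $P=R$. Every matrix of rank at most $R$ has the form $A^\top B$, where $A$ has $R$ rows. The reflection argument for (3) shows that $\hat\sigma$ vanishes on these matrices. The support has dimension $\kappa(R)$.

For general $d$, let $k=\lfloor(dR)^{1/(d-1)}\rfloor+1$, and assume that all $I_j\ge k$. The tensors of side $k$ and CP rank at most $R$ are parametrized polynomially by $dRk<k^d$ variables. They form a cone, so some nonzero homogeneous real polynomial $Q$ vanishes on them.

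Take a nonzero smooth compactly supported function $\phi$ on the space of tensors of side $k$. Place the measure $Q(\partial)\phi\,dX$ in a corner of $\mathbb T$. It is nonzero, and its Fourier transform vanishes on CP rank at most $R$. Its support has dimension $k^d=O_d(R^{d/(d-1)})$. ∎

### A.3 Proof of Theorem 1

By continuity of $\hat\sigma$, the hypothesis holds for every $\mathscr A$. By discarding rows, we may assume that all $P_j=P$. Define $L_j$ as above, now with $P$ rows in each matrix. We prove by downward induction that $(L_j)_\#\sigma=0$ for all choices of the matrices. The case $j=d$ is the hypothesis, and $j=0$ is the conclusion.

Assume the claim for $j$. Fix $L_{j-1}$, and unfold $\sigma'=(L_{j-1})_\#\sigma$ along mode $j$. This is a measure on matrices with $A_\#\sigma'=0$ for every $P\times I_j$ matrix $A$. Hence $\hat\sigma'$ vanishes on matrices of rank at most $P$.

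In case (a), we have $(\sigma')^+\le(L_{j-1})_\#\sigma^+$. Linear maps preserve Hausdorff null sets, so $(\sigma')^+$ is carried by a set of $\mathcal H^{\kappa(P)}$ measure zero. Theorem 2 for matrices gives $(\sigma')^+=0$. The total mass $\hat\sigma'(0)$ is zero, so $\sigma'=0$.

In case (b), $\sigma'$ is carried by matrices $X$ of rank at most $P$. Choose a matrix $V(X)$ with $P$ columns spanning the row space of $X$, as a Borel function of that row space. For almost every $A$, the matrices $AX$ and $X$ have the same row space for $|\sigma'|$-almost every $X$. The integrand below is then a function of $AX$, so for every bounded Borel function $\phi$,
$$\int\phi(V(X))\,e^{i\operatorname{tr}(AXV(X))}\,d\sigma'(X)=0.$$
By continuity, this holds for all $A$. Thus the image of $\sigma'$ under $X\mapsto(V(X),XV(X))$ is zero. This map has the Borel inverse $(V,Z)\mapsto ZV^\dagger$, where $V^\dagger$ is the pseudoinverse. Hence $\sigma'=0$.

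For the last assertion, apply (a) to $\sigma=\mu-\mu'$ and use $\sigma^+\le\mu$. ∎

### A.4 Proof of Proposition 1

Use tensors $u\otimes e_1\otimes\cdots\otimes e_1$, with $u\in\mathbb R^{P+1}$. For each $y=\pm1$, take two spheres centred at $yLe_1$. The sphere of radius 2 has uniform mass $(1-\epsilon)/2$ and label $y$. The sphere of radius 1 has uniform mass $\epsilon/2$ and label $-y$.

A Gaussian projection reveals exactly the orthogonal projection of $u$ along a uniformly random unit vector $w$. The uniform probability law on a centred sphere of radius $\rho$ projects to the density
$$c_P\,\rho^{-P}(1-\|z\|^2/\rho^2)^{-1/2},\qquad\|z\|<\rho .$$
Consider the projection of a point $yLe_1+v$ on a small sphere. At this point, the small sphere has density $c_P/|\langle v,w\rangle|$, and the surrounding large sphere has density at least $c_P2^{-P}$. The other two spheres contribute nothing with probability tending to one as $L\to\infty$.

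Choose $L$ large and $\epsilon$ small. On either small sphere, the projected posterior probability of the wrong label $y$ is then at least $2/3$, with probability at least $7/8$. A consistent member therefore votes $y$ there with probability at least $3/4$ for large $n$. By Markov's inequality, a strict majority votes $y$ with probability at least $1/2$.

If the threshold on the average vote is nonpositive, use the small sphere with $y=1$. Otherwise use the one with $y=-1$. In either case the expected error is at least $\epsilon/4$. ∎

### A.5 Proof of Theorem 3

Let $\bar K=\mathbb Ek_1$. Let $\mathcal G$ be the space of $\phi\in L^2(\mu)$ such that $\mathscr A_\#(\phi\mu)=0$ for almost every $\mathscr A$. We first prove that
$$\limsup\mathbb E\,\mathcal R(\tau/\lambda)\le\inf_{F\in\mathcal G^\perp}\mathcal R(F).\tag{8}$$

Suppose that $\phi$ is orthogonal to every $\bar K(\cdot,z)$. With a standard Gaussian tensor $\Omega$,
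$$0=\iint\bar K(x,z)\phi(x)\phi(z)\,d\mu(x)\,d\mu(z)=\mathbb E_{\mathscr A,\Omega}\big|\widehat{\mathscr A_\#(\phi\mu)}(\Omega)\big|^2 .$$
Hence $\phi\in\mathcal G$. The closed span of the functions $\bar K(\cdot,z)$ therefore contains $\mathcal G^\perp$.

Take a finite sum $F=\sum_lc_l\bar K(\cdot,z_l)$, and put $F_b=\sum_lc_lK_b(\cdot,z_l)$. The kernel norm of $F_b$ is at most $\|c\|_1$, and
$$\mathbb E\|F_b-F\|_{L^2(\mu)}^2\le\|c\|_1^2/b .$$

We have $\|f_n\|\le\lambda^{-1/2}$. On this ball the loss is $2(1+\lambda^{-1/2})$-Lipschitz, and the Rademacher complexity of the ball is at most $(n\lambda)^{-1/2}$ (Bartlett and Mendelson, 2002). Condition on the projections. Symmetrization, contraction and the minimality of $f_n$ give, for $\lambda\le1$,
$$\mathbb E\,\mathcal R(f_n)\le\mathbb E\,\mathcal R(F_b)+\lambda\|c\|_1^2+\frac8{\lambda\sqrt n}.$$
Independence of the offsets gives $\mathbb E\|\tau/\lambda-f_n\|_{L^2(\mu)}^2\le1/(b\lambda^2)$. Since $\sqrt{\mathcal R}$ is 1-Lipschitz on $L^2(\mu)$, (8) follows.

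(a) Under AS.1 or AS.2, Theorem 1 gives $\mathcal G=\{0\}$. Now use (8) and (1).

(b) By (3), every ensemble score satisfies $\mathbb E[F\mid Y=1]=\mathbb E[F\mid Y=-1]$. Expand the loss at $1/3$:
$$(1-yt)_+^2=(1-y/3)^2+c_y(t-1/3)+r_y(t),\qquad c_1=-\tfrac43,\quad c_{-1}=\tfrac83 .$$
The remainder $r_y$ is convex and equals $(t-1/3)^2$ on $[-1,1]$. It is therefore nonnegative, and at least $1/9$ for $t\le0$. The linear terms cancel in expectation, since $\frac23c_1+\frac13c_{-1}=0$. Hence
$$\mathcal R(F)\ge\tfrac89+\tfrac19\Pr(F(X)\le0).$$
The constant $1/3$ belongs to $\mathcal G^\perp$ and has risk $8/9$. Apply the last inequality to $\tau/\lambda$ and use (8). It follows that $\Pr(\tau(X)\le0)\to0$, so the expected error tends to $\Pr(Y=-1)=1/3$. ∎

### A.6 Proof of Theorem 4

For the lower bound, take $X$ with law $(\mu_1+\mu_{-1})/2$, and set either $Y=\det O$ or $Y=-\det O$. By (3), the observations have the same law in both cases. The two expected errors of any rule sum to one.

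For the upper bound, let $\pi$ be the law of $(X,Y)$, and let $\Phi\pi$ be the law of one observation. The map $\Phi$ is weakly continuous. Under AS.1, it also has the property
$$\Phi\pi^{(k)}\to\Phi\pi\ \Longrightarrow\ \pi^{(k)}\to\pi.\tag{9}$$
Indeed, (5) gives $\Pr(\|\mathscr A\circ x\|\ge c\|x\|)\ge1/2$ for every $x$ and some $c>0$. The sequence $\pi^{(k)}$ is therefore tight. Any limit point has the same image under $\Phi$ as $\pi$. It equals $\pi$ by Theorem 1(a), applied to each label.

Choose a convergence-determining sequence of continuous functions $|\phi_l|\le1$, $l\ge1$, on the observation space. Put
$$\Delta(Q,Q')=\sum_l2^{-l}\Big|\int\phi_l\,d(Q-Q')\Big| .$$
The empirical law $Q_n$ satisfies $\mathbb E\Delta(Q_n,\Phi\pi)\le n^{-1/2}$. From a fixed countable dense set of laws, retain those $\pi'$ with $\Delta(Q_n,\Phi\pi')<n^{-1/4}$. Let $\hat\pi$ be the first retained law. Let $\delta_n$ be $1/n$ plus the diameter of the retained set in the bounded Lipschitz metric. If no law is retained, predict arbitrarily.

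With probability tending to one, $\pi$ lies in the closure of the retained set, and so within $\delta_n$ of $\hat\pi$. By (9), $\delta_n\to0$ in probability. Put $I=\prod_jI_j$ and $h=\delta_n^{1/(I+2)}$. Predict the sign of
$$\int y\,(1-\|x-x'\|/h)_+\,d\hat\pi(x',y).$$
With probability tending to one, replacing $\hat\pi$ by $\pi$ changes this integral by $O(h^{I+1})$.

Let $w_h(x)=\int(1-\|x-x'\|/h)_+\,d\mu(x')$. By the differentiation theorem for measures, two facts hold for $\mu$-almost every $x$. First, $\liminf_{h\to0}w_h(x)/h^I>0$. Second, the integral under $\pi$, divided by $w_h(x)$, tends to $\eta(x)$. The predicted sign thus converges in probability to $\operatorname{sign}\eta(x)$ for almost every $x$ with $\eta(x)\ne0$. Dominated convergence finishes the proof. ∎

### A.7 Bounds on the Projection Error

From now on, constants may depend on the parameters in Theorem 5 and on auxiliary exponents, but never on the $I_j$. Call a random linear map *regular* if it satisfies (5) with $k=p$.

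**Lemma 2.** *Let $F$ be a set of at most $N$ matrices with $I$ rows. Let $A$ be a Gaussian $p\times I$ matrix. Let $B$ be an independent regular map on row vectors, applied to matrices row by row. Fix $u,q\in(0,p)$, $t>0$, $\theta\in(0,1)$ and $M,\Lambda\ge1$. There is a random set $G\subset F$ such that, for every $x\in F$,*
$$\Pr(x\notin G)\le C\theta^{p-u}+\frac C\theta\Big[N^{1/u}\Big(\frac\Lambda M\Big)^q+N\Lambda^{-t}\Big].$$
*Moreover, if $x,y\in G$ satisfy $\|A(x-y)\|\le1$ and $\|B(x-y)\|\le1$, then $\|x-y\|\le CM/\theta$.*

*Proof.* Write $az$ for $a^\top z$, and let $a_1,\dots,a_p$ be the rows of $A$. Measures of sets of vectors $a$ refer to standard Gaussian measure. We may assume that $\Pr(\|az\|>\Lambda\|z\|)\le\theta/3$ for every $z$. Otherwise, by (5), the stated probability bound exceeds one for a suitable $C$.

Put $L=N^{1/u}$ and $r_k=2(p-k)$. Define
$$F_k(y,r)=\{z\in F:\|a_l(z-y)\|\le r\text{ for all }l\le k\},$$
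$$H_k(y,a)=\{z\in F_k(y,r_{k+1}):\|a(z-y)\|\le r_{k+1}\}\qquad(0\le k<p).$$
Call $a$ *$k$-popular* for $y$ if $|H_k(y,a)|\ge|F_k(y,r_k)|/L$. Call $y$ *$k$-terminal* if its $k$-popular vectors have measure greater than $\theta$. Being $k$-terminal depends only on $a_1,\dots,a_k$.

*Most points are terminal.* The numbers $|F_k(y,r_k)|$ are nonincreasing in $k$ and lie in $[1,N]$. They fall by a factor greater than $L$ whenever $a_{k+1}$ is not $k$-popular for $y$. At least $p-u$ of the rows are therefore popular at their step.

Given the preceding rows, the event that $y$ is not $k$-terminal and $a_{k+1}$ is $k$-popular has probability at most $\theta$. A union bound over sets of steps gives
$$\Pr(y\text{ is }k\text{-terminal for no }k)\le2^p\theta^{p-u}.\tag{10}$$

*Popular rows form few clusters.* Fix $A,x,k,a$. Let $J$ be the set of $y\in F_k(x,1)$ for which $a$ is $k$-popular. For $y\in J$,
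$$H_k(y,a)\subset F_k(x,r_{k+1}+1)\subset F_k(y,r_k).$$
Each $H_k(y,a)$ thus occupies at least a fraction $1/L$ of the middle set. Two of these sets are disjoint when $\|a(y-y')\|>4p$. Hence $J$ has a set of at most $L$ representatives such that each $y\in J$ has a representative $y'$ with $\|a(y-y')\|\le4p$. These choices do not depend on $B$.

Call $a$ *$k$-bad* for $x$ if some $y\in J$ satisfies
$$\|a(y-x)\|>M+4p,\qquad\|Ba(y-x)\|\le\Lambda .$$
In that case $\|a(y'-x)\|>M$. Furthermore, either $\|Ba(y-y')\|>4p\Lambda$ or $\|Ba(y'-x)\|\le(4p+1)\Lambda$. By regularity of $B$ and a union bound,
$$\Pr_B(a\text{ is }k\text{-bad for }x)\le C\big[N\Lambda^{-t}+L(\Lambda/M)^q\big].\tag{11}$$

Let $G$ consist of the points that are $k$-terminal for some $k$ and whose $k$-bad vectors have measure at most $\theta/3$ for every $k$. The probability bound follows from (10), (11), Fubini's theorem and Markov's inequality.

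*Separation.* Let $x,y\in G$ satisfy the two norm bounds, and let $y$ be $k$-terminal. Then $y\in F_k(x,1)$. Consider the vectors $a$ that are $k$-popular for $y$, are not $k$-bad for $x$, and satisfy $\|aB(y-x)\|\le\Lambda$. They have measure greater than $\theta/3$. Since $a$ and $B$ act on different modes, each of them satisfies $\|a(y-x)\|\le M+4p$. By (4) with one row, $\|y-x\|\le6(M+4p)/\theta$. ∎

We now apply Lemma 2 once in each mode. All random sets below are jointly measurable in the point and the random matrices.

**Lemma 3.** *Let $0<\alpha<\alpha^*$. There are $C,\beta>0$ with the following property. Suppose that a compact set $E\subset\mathbb T$ contains an $r$-net of at most $C_0r^{-D}$ points for every $r\le1$. For each $\epsilon\in(0,1)$, there is a random set $G\subset E$ with $\Pr(x\notin G)\le C\epsilon^\alpha$ for every $x\in E$, and*
$$x,y\in G,\quad\|T(x-y)\|\le\epsilon\ \Longrightarrow\ \|x-y\|\le C\epsilon^\beta .$$

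*Proof.* By the definition of $\alpha^*$, we can choose $u\in(D/p,p)$ and $c$ such that, with $\varrho=1-D/(up)$,
$$\frac{3\alpha}{p-u}<c<\frac{\varrho^{d+1}}{d+1}.$$
Put $e_0=\varrho-c$ and $e_j=\varrho e_{j-1}-c$. Then $1>e_0>\dots>e_d>0$. We take $\beta=e_d$.

Set $\Lambda=\epsilon^{-\zeta}$, with $\zeta>0$ small. By (5), each map below lengthens a fixed vector by a factor greater than $\Lambda$ with probability smaller than any prescribed power of $\epsilon$, up to a constant. We construct $G$ by discarding points in $d+1$ steps.

*Removing $\Gamma$.* Let $\bar x$ be a Borel choice of nearest point in an $\epsilon$-net of size at most $N=C_0\epsilon^{-D}$. Put $M=(N\epsilon^{-\alpha})^{1/p^2}$. Discard $x$ if $S$ or $T$ sends $x-\bar x$ to a vector longer than $\Lambda\epsilon$. Also discard $x$ if some net point $z$ satisfies
$$\|T(\bar x-z)\|<\|S(\bar x-z)\|/M .$$
By (4), applied to $\Gamma$, each point is discarded with probability at most $C\epsilon^\alpha$. For retained points with $\|T(x-y)\|\le\epsilon$,
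$$\|S(x-y)\|\le CM\Lambda\epsilon\le C\epsilon^{e_0}.\tag{12}$$
The last inequality holds for small $\zeta$, because $1-(D+\alpha)/p^2>e_0$.

*Restoring mode $j$.* Let $Z_j$ apply $A_{j+1},\dots,A_d$. Thus $Z_0=S_0$, and $Z_d$ is the identity. After unfolding along mode $j$,
$$Z_{j-1}=A_jZ_j,\qquad S_j=B_j'Z_j ,$$
where $B_j'$ applies $A_1,\dots,A_{j-1}$ and then $B_j$. The maps $Z_j,A_j,B_j'$ are independent, and $B_j'$ is regular.

Put $r=\epsilon^{e_{j-1}}$. Suppose inductively that retained pairs with $\|T(x-y)\|\le\epsilon$ satisfy $\|Z_{j-1}(x-y)\|\le Cr$. By (12), they also satisfy $\|S_j(x-y)\|\le Cr$.

Now let $\bar x$ be a nearest point in an $r$-net of size at most $N=C_0r^{-D}$. Discard $x$ if one of $Z_{j-1},Z_j,S_j$ sends $x-\bar x$ to a vector longer than $\Lambda r$. For the remaining pairs, $Z_{j-1}(\bar x-\bar y)$ and $S_j(\bar x-\bar y)$ have norm at most $C_1\Lambda r$.

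Condition on $Z_j$. Apply Lemma 2 to the points $Z_j\bar x/(C_1\Lambda r)$, with
$$\theta=\epsilon^{\alpha/(p-u)},\qquad M=\Lambda\big(N^{1/u}\theta^{-1}\epsilon^{-\alpha}\big)^{1/q},$$
and with $t$ large. Discard $x$ if its net point is rejected. This has probability at most $C\epsilon^\alpha$.

The remaining pairs satisfy $\|Z_j(x-y)\|\le C\Lambda rM/\theta$. The exponent of $\epsilon$ in this bound is
$$e_{j-1}-2\zeta-\frac1q\Big(\frac{De_{j-1}}u+\frac\alpha{p-u}+\alpha\Big)-\frac\alpha{p-u}.$$
As $\zeta\to0$ and $q\to p$, it tends to a number at least $\varrho e_{j-1}-3\alpha/(p-u)>e_j$. Fix $\zeta$ and $q$ so that it exceeds $e_j$ for every $j$. This completes the induction, and $j=d$ gives the lemma. ∎

**Lemma 4.** *Assume AS.3, and let $0<\alpha<\alpha^*$. For all $\rho,\epsilon>0$, there is a random set $G\subset E$ with $\Pr(x\notin G)\le C\epsilon^\alpha$ for every $x\in E$, such that no pair $x,y\in G$ satisfies*
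$$\rho/2<\|x-y\|\le\rho\quad\text{and}\quad\|T(x-y)\|\le\epsilon\rho .$$

*Proof.* If $\epsilon$ exceeds a small constant, take $G=\emptyset$. Otherwise, choose a maximal set of points $c_i\in E$ with mutual distances greater than $\rho$. Put $E_i=E\cap B(c_i,2\rho)$, using closed balls. By AS.3, each point belongs to at most $C_04^D$ of these sets. Any pair at distance at most $\rho$ belongs to a common $E_i$.

Apply Lemma 3 to each $E_i/(2\rho)$. Retain $x$ if it is retained in every $E_i$ that contains it. A retained pair satisfying both conditions would have distance at most $2C\rho\epsilon^\beta\le\rho/2$, a contradiction. ∎

### A.8 Proof of Theorem 5

Put $k=p^2$, and define
$$K(x,y)=e^{-\|T(x-y)\|^2/(2h^2)},\qquad w(x)=\int K(x,y)\,d\mu(y).$$
Given $T$ and the data, the votes are independent with mean $n^{-1}\sum_iY_iK(x,X_i)$. Given $T$, this mean has expectation $\int K(x,y)\eta(y)\,d\mu(y)$ and variance at most $w(x)/n$.

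Since $w>0$, the excess error is at most $\int|\tau/w-\eta|\,d\mu$. Define the probability measure
$$\Pi(dx,dy)=\frac{K(x,y)}{w(x)}\,\mu(dx)\,\mu(dy).$$
With $W=\mathbb E\int w^{-1}d\mu$, AS.4 and the Cauchy–Schwarz inequality give
$$\mathbb E\operatorname{Err}(\tau)-\operatorname{Err}^*\le C_0\,\mathbb E\!\int\|x-y\|^s\,d\Pi+\sqrt{W/n}+W/\sqrt b.\tag{13}$$

**The sampling terms.** Partition $\mathbb R^k$ into cubes $Q$ of side $h$. If $Tx\in Q$, then
$$w(x)\ge e^{-k/2}\mu(T^{-1}Q).\tag{14}$$
Thus $\int w^{-1}d\mu$ is at most $e^{k/2}$ times the number of cubes that meet $TE$.

Cover $E$ by $C_0h^{-D}$ balls $B(c,h)$, with $c\in E$. In each ball, chain along $2^{-l}h$-nets of size at most $C_02^{lD}$. By (5), and since $k>D$,
$$\Big(\mathbb E\sup_{x\in E\cap B(c,h)}\|T(x-c)\|^k\Big)^{1/k}\le C\sum_{l\ge0}2^{lD/k}2^{-l}h\le Ch.$$
The image of $E\cap B(c,h)$ therefore meets a bounded expected number of cubes. Hence $W\le Ch^{-D}$.

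**The bias term.** We use the covering argument of Devroye and Wagner (1980). By (14), for every $y$,
$$\int\frac{\sqrt{K(x,y)}}{w(x)}\,d\mu(x)\le e^{k/2}\sum_Q\sup_{z\in Q}e^{-\|z-Ty\|^2/(4h^2)}\le C.$$
The first marginal of $\Pi$ is $\mu$. This estimate shows that the second marginal is at most $C\mu$. It also gives
$$\Pi(\|T(x-y)\|>vh)\le Ce^{-v^2/4}.$$

Choose $\alpha'\in(\alpha,\alpha^*)$. For each integer $l\ge1$, apply Lemma 4 with exponent $\alpha'$, $\rho=2^lh$ and $\epsilon=l2^{-l}$. A pair with $\rho/2<\|x-y\|\le\rho$ either has $\|T(x-y)\|>lh$ or has a point outside $G$. Therefore
$$\mathbb E\,\Pi\big(2^{l-1}h<\|x-y\|\le2^lh\big)\le Ce^{-l^2/4}+C(l2^{-l})^{\alpha'}.$$
All distances are at most 2, and $\alpha\le s$. Summing over $l$ gives
$$\mathbb E\!\int\|x-y\|^s\,d\Pi\le2\,\mathbb E\!\int\|x-y\|^\alpha\,d\Pi\le Ch^\alpha\Big(1+\sum_{l\ge1}l^{\alpha'}2^{-l(\alpha'-\alpha)}\Big)\le Ch^\alpha .$$

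Substituting both estimates into (13) proves the bound. For $h=n^{-1/(2\alpha+D)}$ and $b\ge n^2$, each of its three terms is at most $h^\alpha$. ∎
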